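\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{procedure}{Procedure}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iv}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{\bfseries Peer effects of unknown attributes\\ in group formation experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of a group formation experiment usually begins by choosing the peer
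attribute that is thought to matter, and it says nothing about other attributes.
We show that repeated group formation can remove this choice, and we determine
how many rounds are needed. We assume that outcomes are bounded, that groups do
not affect one another, and that a group's outcome distribution is the same in
every round, with no carryover. Interference within groups is unrestricted.
Consider first the largest squared linear-in-means effect size over all
attributes, measured or not. One round cannot estimate it consistently. With $K$
groups of size $k$, its minimax error over all two-round designs fixed in advance
has exact order $\min(\sqrt{k},\log K)/\sqrt{K}$. Independent regrouping, in
contrast, is not uniformly consistent when $k\ge K$. Consider next the set of
coefficient vectors that a fully interacted regression can produce as the
attribute ranges over all real-valued attributes. For fixed $k$, three rounds
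estimate this set uniformly consistently, and two rounds do not. Indeed, tracking
can double the mean outcome in one population and reduce it to zero in another,
while no two-round experiment tells the two apart.
\end{abstract}

\section{Introduction}

How much does it matter who is in your group, and is it better to group similar
people together? These questions motivate most experiments that assign students
to rooms, cadets to squadrons or workers to teams
\citep{sacerdote2011,carrell2013}. The experiments answer narrower questions. The
analyst selects an attribute, such as an admission score, and studies how
outcomes respond to the peers' values of it. A null finding leaves open whether
peers matter through diligence, temperament, or something nobody has thought to
measure.

\citet{basse2024} give exact permutation tests for such experiments. The
interpretation of their tests rests on an exposure mapping, under which peers
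matter only through the chosen attribute. They identify this as their key
substantive assumption and point out that researchers have little guidance in
making it. They also list experimental design and overlapping groups among their
open questions. In this paper, we show that the overlap between groups in
different rounds can be designed so that no attribute has to be chosen. We target
what the usual regressions would show for \emph{every} attribute. We require
bounded outcomes, no interference between groups, and stability across rounds
without carryover. We impose no model on what happens inside a group.

Our first contribution concerns the size of peer effects. Let $\Theta$ be the
largest squared effect of a one standard deviation increase in the peer mean,
over all attributes. An upper confidence limit for $\Theta$ rules out large
linear-in-means effects of all attributes at once. With $K$ groups of size $k$,
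we show that one round cannot estimate $\Theta$, and that the best worst-case
error among all two-round designs fixed in advance has order
\[
\min(\sqrt{k},\,\log K)/\sqrt{K}.
\]
The effect of one known attribute can be estimated with error $O(K^{-1/2})$. On
the squared scale, searching over all attributes therefore adds at most a
logarithmic factor, whatever the group size. For large groups, the design that
achieves this moves people between groups in clusters of several sizes. Simply
randomizing twice gives an error of order at least $\min(\sqrt{k/K},1)$.

Our second contribution concerns the shape of peer effects. Whether tracking is
better than mixing depends on interactions between the attributes of group
members. For fixed $k$, we give a three-round design that consistently estimates
the whole set of coefficient vectors of the fully interacted regression, as the
attribute ranges over all real-valued attributes. Consistency is uniform over
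populations. We also show that two rounds are not enough, even if the second is
designed after seeing the first. The obstruction is the sign of the interaction,
which is what the choice between tracking and mixing turns on.

Two strands of earlier work are closest. The first is design-based inference for
peer effects \citep{li2019,basse2024}. \citet{savje2024} and \citet{fu2026} allow
interference that the exposure does not capture, but their estimands refer to a
given exposure or treatment. The same is true of the minimax theory of
\citet{kandiros2026}. \citet{gao2026} prove that a single experiment admits no
uniformly consistent test of an exposure mapping. The second strand studies
unobserved peer quality within a model. \citet{graham2008} and \citet{zeng2026}
use covariance restrictions in linear-in-means models. \citet{arcidiacono2012}
and \citet{weidmann2021} observe individuals in several groups and model their
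contributions additively, and \citet{kline2020} estimate variance components in
linear models with many such effects. \citet{bonhomme2021} allows complementarity
between finitely many types, and \citet{crippa2025} studies complementarity
between scalar types in sparse two-sided matching. We drop these models and
optimize over the design.

Several of our tools come from elsewhere. Learning about a function from
evaluations at overlapping inputs is standard in sensitivity analysis
\citep{sobol2001} and property testing \citep{matulef2010}. Explained variance can
be estimable when the regression coefficients are not
\citep{verzelen2018,kong2018}. Extrapolation at Chebyshev points goes back to
\citet{hoel1964}, and \citet{cortez2022} use polynomial extrapolation under
interference. Our three-round argument draws on the link between tensor
contractions and orthogonal invariants \citep{szegedy2007,regts2016}, and it
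parallels the inverse counting lemma for graphs \citep{borgs2008}. The constraint
specific to our problem is that a person can be in only one group at a time. It
determines both the rate and the number of rounds.

\section{Setup and framework}

\subsection{Notation and assumptions}

There are $N=Kk$ units, where $k\ge2$ and $K\ge3$. A \emph{round} partitions them
into $K$ groups of size $k$, so each unit has $p=k-1$ peers. An $R$-round
\emph{design} is a joint distribution of $R$ partitions. Unless we say otherwise,
it is fixed before any outcome is seen.

\begin{assumption}\label{as:stable}
For each set $B$ of $k$ units there is a distribution $P_B$ on $[0,1]^B$.
Whenever $B$ is formed, in any round, the outcomes of its members are a fresh
independent draw from $P_B$.
\end{assumption}

We call the collection $(P_B)$ a \emph{population}. We write $y_i(S)$ for the mean
outcome of unit $i$ when its set of peers is $S$. Fixed potential outcomes are
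the case in which every $P_B$ is a point mass.

\paragraph{Discussion of Assumption~\ref{as:stable}.}
The assumption does not relate $P_B$ to $P_{B'}$ for $B\neq B'$. It allows
heterogeneous and nonlinear effects, effects specific to a particular combination
of people, simultaneous determination of outcomes, and shocks common to a group
that are redrawn each round. It excludes effects across groups and carryover
between rounds. The latter restriction is most plausible for short tasks, as in
\citet{weidmann2021}.

\subsection{From one attribute to all attributes}

An \emph{attribute} is any vector $A\in\mathbb{R}^N$ that does not depend on the
assignment. It need not be observed. Let $(I,J_1,\dots,J_p)$ be a uniformly
random list of distinct units, and let $S=\{J_1,\dots,J_p\}$. This is the
distribution of a random unit and its peers under complete randomization.

\paragraph{Linear-in-means effects.}
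Let $W_A=p^{-1}\sum_{j\in S}A_j$, and let $\bar y_i$ be the average of $y_i(S)$
over peer sets. For nonconstant $A$, define
\begin{equation}\label{eq:theta}
\tau(A)=\frac{\Cov\{y_I(S)-\bar y_I,\;W_A\}}{\sd(W_A)},
\qquad
\Theta=\max_A\tau(A)^2 .
\end{equation}
Thus $\tau(A)$ is the familiar effect size, the regression slope per standard
deviation of the peer mean. Subtracting $\bar y_I$ makes it exactly zero when
peers have no effect. If $\Theta$ is small, then every attribute has a small
effect size. If $\Theta$ is much larger than $\tau(A)^2$, then a study of $A$
misses most of the linear-in-means effect.

\paragraph{Fully interacted regressions.}
For $e\in\{0,1\}$ and $0\le d\le p$, not both zero, let
\[
\beta_{e,d}(A)=\E\{y_I(S)\,A_I^{\,e}\,A_{J_1}\cdots A_{J_d}\}.
\]
Collect these numbers in $\beta(A)\in\mathbb{R}^{2k-1}$, and define
\begin{equation}\label{eq:B}
\cB=\Big\{\beta(A):\ \textstyle\sum_iA_i=0,\ N^{-1}\sum_iA_i^2\le1\Big\}.
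\end{equation}
For a bounded attribute with unit variance, and as $N$ grows, $\beta(A)$ is the
coefficient vector in the following regression. The regressors are the sums of
products of $d$ distinct peers' attributes, for each $d$, with and without
multiplication by the unit's own attribute. In particular, $\beta_{1,0}$,
$\beta_{0,1}$ and $\beta_{1,1}$ are the own, peer and interaction coefficients of
the heterogeneous effects regression discussed by \citet{basse2024}. If $A$ takes
two values, the regression is saturated and encodes the mean outcome for every
combination of own attribute and exposure. The set $\cB$ thus lists the results
that all possible choices of attribute would give.

\subsection{Toy example and sketch of key ideas}\label{sec:toy}

Suppose that groups are pairs, and that each person has an unobserved trait
$\xi_i=\pm1$, determined by a fair coin.

\paragraph{One round is not enough.}
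Let both members of a pair share a binary outcome with mean
$1/2+(\xi_i+\xi_j)/4$. The trait has a large peer effect. Yet one round yields an
independent fair coin for each pair, exactly as if outcomes were pure luck.

\paragraph{Two rounds reveal the size.}
If two people meet the same peer in different rounds, the covariance of their
outcomes measures how much peers differ in their influence. In large groups, one
shared peer gives a weak signal. Sharing a fraction $x$ of the peers gives a
stronger signal, but it also picks up interactions among them. We will see that
the covariance is then close to
\begin{equation}\label{eq:curve}
V_1x+V_2x^2+V_3x^3+\cdots,\qquad V_d\ge0,\quad V_1\approx\Theta .
\end{equation}
A group can share a fraction $x$ of its members with only about $1/x$ groups in
the next round. Estimating $\Theta$ amounts to estimating the slope of
\eqref{eq:curve} at zero under this constraint.

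\paragraph{Three rounds reveal the sign.}
Now let the mean be $(1+\xi_i\xi_j)/2$, so that like should be paired with like,
or $(1-\xi_i\xi_j)/2$, so that opposites should be paired. The pairs from two
rounds form cycles of even length. Reversing the trait of every second person on
each cycle turns one model into the other. With three rounds, three people can
meet in all three pairs, and the product of their centered outcomes has opposite
means in the two models.

\section{Estimating the largest peer effect in two rounds}

\subsection{Grid designs}

We describe a design by grouping $N$ \emph{seats} in each round. Units are placed
in seats by one uniformly random permutation, which is used for all rounds. Each
round on its own is then completely randomized, so the tests of \citet{basse2024}
can still be applied to it.

\begin{definition}[Grids and blocks]
Let $m_1,\dots,m_q$ be nonnegative integers with sum at most $p$. A grid is a
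$q\times q$ array whose cell $(g,h)$ holds $m_{g+h}$ seats, with the index taken
modulo $q$. Each row and each column is completed to a group of size $k$ with
additional seats of its own, one of which is called focal. The rows meet in
round~1 and the columns meet in round~2. A block consists of two disjoint grids
of the same shape, and $4qk$ seats are reserved for it. Its statistic is
\[
D=\tfrac12\big(\bar Y_1^{\rm row}-\bar Y_2^{\rm row}\big)
\big(\bar Y_1^{\rm col}-\bar Y_2^{\rm col}\big),
\]
where $\bar Y_j^{\rm row}$ and $\bar Y_j^{\rm col}$ average the focal outcomes
over the rows and over the columns of grid $j$.
\end{definition}

In each round, seats that are not otherwise used are grouped arbitrarily. Our
first procedure is for small groups.

\begin{procedure}[Single overlap]\label{proc:single}
Suppose that $K\ge8p$.
\begin{enumerate}
\item Form $\lfloor K/(4p)\rfloor$ blocks with $q=p$ and $m_1=\dots=m_q=1$.
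\item Let $\hat\Theta$ be $p$ times the average of their statistics.
\end{enumerate}
\end{procedure}

Our second procedure evaluates the curve \eqref{eq:curve} at several points and
extrapolates. For an integer $n\ge1$, put $M=2n-1$. For $r=1,\dots,n$, let
\[
x_r=\frac12\sin^2\frac{(2r-1)\pi}{2M},\qquad
h_r=\frac1{x_r}\prod_{l\ne r}\frac{x_l}{x_l-x_r},\qquad
w_r=\frac{|h_r|\sqrt{x_r}}{2\sqrt2\,M}+\frac1{2n},
\]
and let $q_r=\lfloor1/x_r\rfloor$. The shares $w_r$ sum to one, by
\eqref{eq:weights} below.

\begin{procedure}[Many overlaps]\label{proc:many}
Suppose that $K\ge16nM^2$.
\begin{enumerate}
\item For each $r$, form $b_r=\lfloor Kw_r/(4q_r)\rfloor$ blocks with $q=q_r$.
\item Independently for each such block, draw $(m_1,\dots,m_q)$ as the counts from
$p$ independent trials, each of which falls in category $1,\dots,q$ with
probability $x_r$ apiece and is otherwise discarded.
\item Let $\hat\Theta=\sum_rh_r\bar D_r$, where $\bar D_r$ averages the statistics
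of the blocks of type $r$.
\end{enumerate}
\end{procedure}

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:stable}, $|\E\hat\Theta-\Theta|\le\mathsf b$ and
$\sd(\hat\Theta)\le\mathsf s$, where
\begin{align*}
\mathsf b&=\frac{6p}{K-2}, &
\mathsf s&=\sqrt{18p/K} &&\text{for Procedure~\ref{proc:single}},\\
\mathsf b&=\frac{M}{2^{n+2}}+\frac{11M^2}{K-2}, &
\mathsf s&=12M/\sqrt K &&\text{for Procedure~\ref{proc:many}}.
\end{align*}
Hence $\hat\Theta\pm(\mathsf b+\mathsf s/\sqrt\alpha)$ covers $\Theta$ with
probability at least $1-\alpha$.
\end{proposition}

This interval is valid in finite samples, and its upper endpoint bounds
$\tau(A)^2$ for all $A$ simultaneously. For Procedure~\ref{proc:many}, its width
does not depend on the group size. See Appendix~\ref{app:upper} for the proof.

\subsection{Main result: The optimal rate over all designs}

Define the \emph{risk} of a design as
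$\inf_{\hat\Theta}\sup\E|\hat\Theta-\Theta|$. The infimum is over all estimators,
and the supremum is over all populations satisfying Assumption~\ref{as:stable}.

\begin{theorem}\label{thm:two}
There are absolute constants $c,C,K_0>0$ such that the following statements hold
for all $k\ge2$ and $K\ge K_0$. Write $\psi=\min(\sqrt k,\log K)/\sqrt K$.
\begin{enumerate}[(a)]
\item Every one-round design has risk at least $c$.
\item Two independent, completely randomized rounds have risk at least
$c\min(\sqrt{k/K},1)$.
\item Every two-round design fixed in advance has risk at least $c\psi$. More
generally, every such $R$-round design has risk at least $c\psi/R$ if
$K\ge K_0R^2$.
\item Use Procedure~\ref{proc:single} if $\sqrt k\le\log K$, and otherwise use
Procedure~\ref{proc:many} with $n=\lceil\frac12\log_2K\rceil$. Then
$\E|\hat\Theta-\Theta|\le C\psi$ for every population.
\end{enumerate}
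\end{theorem}

Two rounds are therefore necessary and sufficient for uniformly consistent
estimation of $\Theta$. When $k\ge K$, the dependence between the rounds is
essential, since no estimator is uniformly consistent under independent
regrouping. The logarithm in (c) and (d) has a common source: the Chebyshev
polynomial that gives the weights $h_r$ also gives the hardest pair of
populations. See Appendix~\ref{app:lower} for the proof.

The theorem concerns the squared effect. For $\sqrt\Theta$ itself, (d) gives error
$O(\psi)$ when $\Theta$ is bounded away from zero, and $O(\sqrt\psi)$ in general.

\begin{remark}[All exposure mappings]\label{rem:all}
Replace $W_A$ in \eqref{eq:theta} by an arbitrary nonconstant function of the peer
set, and call the maximum $\Theta_{\rm all}$. Take $\lfloor K/4\rfloor$ blocks
with $q=1$ and $m_1=p$, so that only the focal member changes between rounds. The
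average of their statistics estimates $\Theta_{\rm all}$ with error
$O(K^{-1/2})$; see Appendix~\ref{app:upper}. The difference
$\Theta_{\rm all}-\Theta$ is the part of the average peer effect that is not
linear-in-means in any attribute.
\end{remark}

\section{Estimating all interacted regressions in three rounds}

We now fix $k$ and turn to the set $\cB$ in \eqref{eq:B}. The design generalizes
the three pairs of Section~\ref{sec:toy}.

\subsection{Patterns}

For $(i_1,\dots,i_k)\in\{1,\dots,N\}^k$, let
\[
T(i_1,\dots,i_k)=\frac{N^k}{N(N-1)\cdots(N-k+1)}\;y_{i_1}(\{i_2,\dots,i_k\})
\]
if the indices are distinct, and let $T=0$ otherwise.

\begin{definition}[Patterns]
A pattern $F$ is a finite list of $k$-tuples, each consisting of distinct seats
and each assigned to one of three rounds. Tuples in the same round are disjoint,
and no seat is in more than two tuples. The value $t(F,y)$ is the expected product
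of $T$ over the tuples, when the seats are filled with independent uniformly
random units.
\end{definition}

Fix an enumeration $F_1,F_2,\dots$ of the patterns. Let $\ell$ be the largest
integer not exceeding $K^{1/8}$ such that each of $F_1,\dots,F_\ell$ has at most
$K^{1/8}$ seats. Then $\ell\to\infty$ as $K\to\infty$.

\begin{procedure}[Three rounds]\label{proc:three}
Place units in seats by a uniformly random permutation.
\begin{enumerate}
\item Form $\lceil\sqrt K\rceil$ copies of each of $F_1,\dots,F_\ell$ on disjoint
sets of seats. Each tuple meets as a group in its round.
\item In each copy, multiply the outcomes observed in the first seats of the
tuples. Let $\hat t_j$ be the average of these products over the copies of $F_j$.
\item Choose mean outcomes $\hat y_i(S)\in[0,1]$ that minimize
$\max_{j\le\ell}|t(F_j,\hat y)-\hat t_j|$. Let $\hat\cB$ be the set \eqref{eq:B}
computed from $\hat y$.
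\end{enumerate}
\end{procedure}

\subsection{Main result: Three rounds are necessary and sufficient}

Let $d_H$ denote the Hausdorff distance between subsets of $\mathbb{R}^{2k-1}$.

\begin{theorem}\label{thm:three}
Fix $k\ge2$ and let $K\to\infty$. Suprema are over all populations satisfying
Assumption~\ref{as:stable}.
\begin{enumerate}[(a)]
\item For Procedure~\ref{proc:three} and every $\epsilon>0$,
$\sup P\{d_H(\hat\cB,\cB)>\epsilon\}\to0$.
\item For any two-round designs and any estimators, even if the second partition
depends on the outcomes of the first round,
\[
\liminf\,\sup P\Big\{d_H(\hat\cB,\cB)>\frac1{3k(k-1)}\Big\}\ge\frac12 .
\]
The same bound holds for estimating the largest value of $\beta_{1,1}$ in $\cB$.
\end{enumerate}
\end{theorem}

Part (a) requires no bound on the number of relevant traits, and no rank,
smoothness or monotonicity condition. It implies that the maximum over attributes
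of any continuous function of $\beta(A)$ is consistently estimable. Examples are
the strongest complementarity and the strongest substitutability between own and
peer attributes. The fitted values $\hat y_i(S)$ need not resemble the true ones,
since each person contributes to at most two groups. The experiment shows which
effects some attribute has, without showing who has that attribute.

Part (b) is proved with two randomly generated populations whose data have exactly
the same distribution in every two-round experiment. In both, the mean outcome
under random grouping tends to $1/2$. Under tracking on a binary trait, it tends
to $1$ in the first and to $0$ in the second. See Appendix~\ref{app:three} for the
proofs.

\section{Discussion}

Under Assumption~\ref{as:stable}, the number of rounds determines what a group
formation experiment can say when the attribute is unknown. Two rounds are needed
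for the size of the strongest linear-in-means effect, and three for the full range
of interactions.

Several limitations remain. First, we have exchanged an assumption about exposures
for an assumption about stability over time, which will fail if people are changed
by their earlier peers. Second, the constants in Proposition~\ref{prop:upper} are
conservative, and the advantage of Procedure~\ref{proc:many} appears only with many
large groups. Third, we have not determined the rate for designs that adapt to
earlier outcomes. Finally, Theorem~\ref{thm:three}(a) gives neither a rate nor an
efficient algorithm for Step~3. It also concerns real-valued attributes, so it
gives only an outer bound on what binary attributes can produce.

\appendix
\section{Proofs}

\subsection{Two lemmas on random subsets}

Write $(a)_j=a(a-1)\cdots(a-j+1)$. We use the following standard facts about the
Johnson scheme \citep{delsarte1973,filmus2016}. Let $s\le N/2$, and give the
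$s$-subsets of the units the uniform distribution. The functions on these subsets
decompose orthogonally as $\cE_0\oplus\dots\oplus\cE_s$, where $\cE_d$ is spanned
by the functions
\[
\chi(S)=\prod_{l=1}^d\big(\iv\{i_l\in S\}-\iv\{j_l\in S\}\big),
\qquad i_1,j_1,\dots,i_d,j_d\text{ distinct}.
\]
The operator that averages over all $S'$ with $|S\cap S'|=m$ acts on $\cE_d$ as a
scalar $\lambda_d(m)$. Note that $\cE_1$ consists of the functions
$\sum_{j\in S}A_j$ with $\sum_jA_j=0$.

\begin{lemma}\label{lem:eigen}
For $0\le d,m\le s$,
\[
\lambda_d(m)=\sum_{j=0}^d(-1)^j\binom dj
\frac{(m)_{d-j}}{(s)_{d-j}}\,\frac{(s-m)_j}{(N-s)_j}.
\]
\end{lemma}

\begin{proof}
Take $S$ containing every $i_l$ and no $j_l$, so that $\chi(S)=1$. The set $S'$
consists of $m$ random members of $S$ and, independently, $s-m$ random nonmembers.
Expand the product $\chi(S')$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:var}
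Place the units in seats uniformly at random. Let $X_1,X_2,\dots$ depend on the
occupants of disjoint sets of seats, each of size at most $N/2$, and on mutually
independent extra randomness. Then $\Var(\sum_bX_b)\le3\sum_b\Var(X_b)$.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be disjoint random sets of sizes $s,s'\le N/2$. For $d\le s'$,
\[
\E\{\chi(S')\mid S\}=(-1)^d\frac{(s')_d}{(N-s)_d}\chi(S).
\]
Indeed, both sides vanish unless $S$ contains exactly one unit from each pair
$\{i_l,j_l\}$, and then $\chi(S')\ne0$ requires $S'$ to contain the other $d$
units. Conditioning in one direction and then in the other therefore multiplies
$\cE_d$ by $(s)_d(s')_d/\{(N-s)_d(N-s')_d\}$. For $d\ge1$ this is at most
$ss'/\{(N-s)(N-s')\}$, which thus bounds the squared correlation between any
function of $S$ and any function of $S'$.

Let $X_b$ use $s_b$ seats, and put $v_b^2=s_b/(N-s_b)$, so that $\sum_bv_b^2\le2$.
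Two of the variables are independent given their sets of occupants. Hence
$|\Cov(X_b,X_{b'})|\le v_bv_{b'}\sd(X_b)\sd(X_{b'})$ for $b\ne b'$. By the
Cauchy--Schwarz inequality, these covariances sum to at most $2\sum_b\Var(X_b)$.
\end{proof}

For a $p$-set $S$, let $\mu(S)$ and $\nu(S)$ be the averages of $y_i(S)$ and of
$\bar y_i$ over $i\notin S$. Let $V_d$ be the squared norm of the projection of
$\mu$ on $\cE_d$. Then $\sum_{d\ge1}V_d=\Var(\mu)\le1/4$. By \eqref{eq:theta},
$\Theta$ is the squared norm of the projection of $\mu-\nu$ on $\cE_1$, and
$\Theta\le1/4$. Since $\nu$ is within $p/N\le1/K$ of a constant,
\begin{equation}\label{eq:V1}
|\sqrt\Theta-\sqrt{V_1}|\le1/K,\qquad|\Theta-V_1|\le1/K .
\end{equation}
In the same way, $|\Theta_{\rm all}-\sum_{d\ge1}V_d|\le1/K$.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\paragraph{Mean of a block.}
Let $\Gamma(m)=\E\{y_I(S)y_{I'}(S')\}$, where $S,S'$ are random $p$-sets with
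$|S\cap S'|=m$, and $I,I'$ are distinct random units outside $S\cup S'$. A row and
a column of the same grid share one cell, and those of different grids share
nothing. So $\E D=\E\Gamma(m)-\Gamma(0)$, where $m$ has the distribution of a cell
size.

Given $S$ and $S'$, independent draws $I\notin S$ and $I'\notin S'$ fail to be
distinct and outside $S\cup S'$ with probability at most
$(2p+1)/(N-p)\le2/(K-1)$. Therefore, taking $s=p$ in Lemma~\ref{lem:eigen},
\begin{equation}\label{eq:meanD}
\Big|\E D-\sum_{d\ge1}V_d\{\E\lambda_d(m)-\lambda_d(0)\}\Big|\le\frac4{K-1}.
\end{equation}
Put $\eta=p/(N-p)\le1/(K-1)$. Lemma~\ref{lem:eigen} gives $|\lambda_d(0)|\le\eta$
for $d\ge1$ and $|\lambda_1(1)-1/p|\le\eta$. For $d\ge2$, $\lambda_d(1)$ is a sum
of two terms of opposite signs, each at most $\eta$ in absolute value. Hence
\begin{equation}\label{eq:mean1}
|\E D-V_1/p|\le5/(K-2)\qquad\text{if }m=1 .
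\end{equation}
If $m$ is binomial with parameters $p$ and $x$, then
$\E\{(m)_{d-j}(p-m)_j\}=(p)_d\,x^{d-j}(1-x)^j$. The term $j=0$ in
Lemma~\ref{lem:eigen} has mean $x^d$, and term $j$ has mean at most
$\binom djx^{d-j}\{\eta(1-x)\}^j$ in absolute value. For $x<1$, put
$z=x+\eta(1-x)$. Since $dz^{d-1}\le1/(1-z)$,
\[
|\E\lambda_d(m)-x^d|\le z^d-x^d\le\frac{z-x}{1-z}=\frac\eta{1-\eta}\le\frac1{K-2}.
\]
For $x=1$ the left side is zero. By \eqref{eq:meanD},
\begin{equation}\label{eq:meanx}
\Big|\E D-\sum_{d\ge1}V_dx^d\Big|\le\frac5{K-2}
\qquad\text{if }m\sim\mathrm{Binomial}(p,x).
\end{equation}

\paragraph{Variance of a block.}
Given the cell sizes, the $2q$ rows of a block are disjoint random groups, so their
focal outcomes are exchangeable. Pair each row of the first grid with a row of the
second. The $q$ differences lie in $[-1,1]$, and their joint distribution is
unchanged by independent random sign changes. The fourth moment of their sum is
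thus at most $3q^2$, which gives
$\E(\bar Y_1^{\rm row}-\bar Y_2^{\rm row})^4\le3/q^2$. The same holds for columns.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:varD}
\E D^2\le3/(4q^2).
\end{equation}

\paragraph{Procedure~\ref{proc:single}.}
The bias bound follows from \eqref{eq:V1} and \eqref{eq:mean1}. There are at least
$K/(8p)$ blocks, each with at most $N/2$ seats. Lemma~\ref{lem:var} and
\eqref{eq:varD} give $\Var(\hat\Theta)\le18p/K$. Remark~\ref{rem:all} follows in
the same way from \eqref{eq:meanx} with $x=1$.

\paragraph{Procedure~\ref{proc:many}.}
Let $\phi$ be a polynomial of degree at most $n$ with $\phi(0)=0$. Lagrange
interpolation of $\phi(x)/x$ gives $\sum_rh_r\phi(x_r)=\phi'(0)$. Since $M$ is odd,
this applies to $\phi(x)=\sqrt x\,\sin(M\arcsin\sqrt{2x})$, for which
$\phi(x_r)=(-1)^{r-1}\sqrt{x_r}$ and $\phi'(0)=\sqrt2M$. The $x_r$ are increasing,
so $h_r$ has sign $(-1)^{r-1}$. Using also $1/(2M^2)\le x_r\le1/2$, we obtain
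\begin{equation}\label{eq:weights}
\sum_r|h_r|\sqrt{x_r}=\sqrt2\,M,\qquad\sum_r|h_r|\le2M^2 .
\end{equation}
The sum $\sum_rh_rx_r^d$ equals one for $d=1$ and zero for $2\le d\le n$. For $d>n$
its absolute value is at most $M2^{-n}$. The bias bound now follows from
\eqref{eq:V1}, \eqref{eq:meanx} and \eqref{eq:weights}.

We have $1/(2x_r)\le q_r\le2M^2$ and $w_r\ge1/(2n)$. The condition $K\ge16nM^2$
then gives $Kw_r/(4q_r)\ge1$, and so $b_r\ge Kw_r/(8q_r)$. It also ensures that each
block has at most $N/2$ seats. By Lemma~\ref{lem:var}, \eqref{eq:varD} and
\eqref{eq:weights},
\[
\Var(\hat\Theta)\le\frac94\sum_r\frac{h_r^2}{q_r^2b_r}
\le\frac{36}K\sum_r\frac{h_r^2x_r}{w_r}
\le\frac{72\sqrt2\,M}K\sum_r|h_r|\sqrt{x_r}=\frac{144M^2}K .
\]
The coverage statement is Chebyshev's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:lower}

Part (d) follows from Proposition~\ref{prop:upper}. The condition on $K$ in the
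chosen procedure holds once $K_0$ is large enough. In
Procedure~\ref{proc:many}, $2^{-n}\le K^{-1/2}$ and $M\le1+\log_2K$.

For the lower bounds we generate populations at random. Let $u=(u_1,\dots,u_k)$ be
nonnegative with $\sum_du_d\le1/2$. Take independent standard normal variables
$\xi_U$, indexed by the nonempty sets $U$ of units, and put
\[
G(B)=\sum_{d=1}^k\Big\{u_d\Big/\binom kd\Big\}^{1/2}\sum_{U\subseteq B,\,|U|=d}\xi_U .
\]
When $B$ meets, all its members have outcome $\iv\{G(B)+\varepsilon>0\}$, with a
fresh $\varepsilon\sim N(0,1-\sum_du_d)$. Given $\xi$, this is a population
satisfying Assumption~\ref{as:stable}. Unconditionally, the latent variables
$G(B)+\varepsilon$ are jointly normal with unit variances. Two meetings with $m$
members in common have covariance
\[
\rho_u(m)=\sum_du_d\,(m)_d/(k)_d .
\]

\begin{lemma}\label{lem:prior}
If $u_1=0$, then $\E\Theta\le4/K$. If $u_1\ge1024/K$, then
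$P(\Theta\ge u_1/1024)\ge p_0$, where $p_0=8^{-4}/3$.
\end{lemma}

\begin{proof}
Let $f(B)$ be the mean outcome of $B$ given $\xi$. Let $U_d$ be the squared norm of
its projection on $\cE_d$, now with $s=k$. For $B=S\cup\{I\}$,
\[
\Cov\Big\{f(B),\sum_{j\in S}A_j\Big\}=\frac pk\Cov\Big\{f(B),\sum_{j\in B}A_j\Big\},
\qquad
\frac{\Var(\sum_{j\in S}A_j)}{\Var(\sum_{j\in B}A_j)}=\frac{p(N-p)}{k(N-k)} .
\]
Thus $V_1=U_1\,p(N-k)/\{k(N-p)\}$, and $U_1/4\le V_1\le U_1$.

Let $\gamma(m)=\sum_dU_d\lambda_d(m)$ be the average of $f(B)f(B')$ over pairs with
$|B\cap B'|=m$. By Lemma~\ref{lem:eigen}, for $d\ge1$,
\[
k\{\lambda_d(1)-\lambda_d(0)\}
=(-1)^{d-1}d\,\frac{(k-1)_{d-1}}{(N-k)_{d-1}}\Big(1+\frac k{N-k-d+1}\Big).
\]
This is at least one for $d=1$, and at most $4/(K-1)$ in absolute value for
$d\ge2$. Since $\sum_{d\ge1}U_d\le1/4$, we get
$U_1\le k\{\gamma(1)-\gamma(0)\}+1/(K-1)$. The formula for normal orthant
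probabilities gives $\E\gamma(m)=1/4+\arcsin\{\rho_u(m)\}/(2\pi)$, where
$\rho_u(0)=0$ and $\rho_u(1)=u_1/k$. Hence
\begin{equation}\label{eq:EU}
\E U_1\le u_1/4+1/(K-1).
\end{equation}
By \eqref{eq:V1}, $\Theta\le2U_1+2/K^2$, which proves the first claim.

For the second claim, let $L(B)=k^{-1/2}\sum_{j\in B}(\xi_{\{j\}}-\bar\xi)$, where
$\bar\xi$ averages $\xi_{\{j\}}$ over all units. Then $L\in\cE_1$, so
$\langle f,L\rangle\le\sqrt{U_1}\,\|L\|$. Each $L(B)$ is centered normal with
variance at most one, so $\E\|L\|^2\le1$ and $\E\|L\|^4\le3$. The covariance of
$L(B)$ with $G(B)+\varepsilon$ is $\sqrt{u_1}(1-1/K)$, so
\[
\E\langle f,L\rangle=\sqrt{u_1}\,(1-1/K)/\sqrt{2\pi}\ge\sqrt{u_1}/4 .
\]
Split this expectation according to whether $U_1\ge u_1/64$. H\"older's inequality
and $\E U_1\le u_1$, from \eqref{eq:EU}, give
$1/4\le1/8+\{3P(U_1\ge u_1/64)\}^{1/4}$. The event therefore has probability at
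least $p_0$. On it, $\sqrt\Theta\ge\sqrt{u_1}/16-1/K\ge\sqrt{u_1}/32$.
\end{proof}

\begin{lemma}\label{lem:lecam}
There are absolute constants $c_0,C_0>0$ and $\epsilon_0\in(0,1/2]$ with the
following property. Let $u,u'$ be as above, with $u_1=0$ and
$u_1'=\delta\ge C_0/K$, and put $\Delta=\rho_{u'}-\rho_u$. Suppose that a design
satisfies
\begin{equation}\label{eq:cond}
\E\sum\Delta(|B\cap B'|)^2\le\epsilon_0^2,
\end{equation}
where the sum is over ordered pairs of groups from different rounds. Then its risk
is at least $c_0\delta$.
\end{lemma}

\begin{proof}
Condition on the partitions. The data are a function of the latent normal vector.
Its covariance matrices $\Sigma$ and $\Sigma'$ under $u$ and $u'$ have all
eigenvalues at least $1/2$. They agree on the diagonal and within rounds, so
$\|\Sigma'-\Sigma\|_F^2$ is the sum in \eqref{eq:cond}. The two Kullback--Leibler
divergences between the normal distributions add up to
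\[
\tfrac12\tr\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}
\le2\|\Sigma'-\Sigma\|_F^2 .
\]
By Pinsker's and Jensen's inequalities, the two distributions of the data are
within $\epsilon_0$ in total variation.

Let an estimator have worst-case mean absolute error $\mathsf r$, and put
$\theta=\delta/2048$. By Lemma~\ref{lem:prior} and Markov's inequality, the event
$\{\hat\Theta\ge\theta\}$ has probability at most $(4/K+\mathsf r)/\theta$ under
$u$, and at least $p_0-\mathsf r/\theta$ under $u'$. Thus
$2\mathsf r/\theta\ge p_0-\epsilon_0-4/(K\theta)$. Take $\epsilon_0=p_0/3$, and take
$C_0\ge1024$ so large that $4/(K\theta)\le p_0/3$.
\end{proof}

We now apply Lemma~\ref{lem:lecam} three times. In each case $\delta\ge C_0/K$ once
$K_0$ is large enough.

\paragraph{Parts (a) and (b).}
Take $u=0$ and $u'=(\delta,0,\dots,0)$, so that $\Delta(m)=\delta m/k$. With one
round the sum in \eqref{eq:cond} is empty, and we take $\delta=1/2$. With two
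independent rounds, each overlap is hypergeometric with mean $k/K$ and variance at
most $k/K$. The left side of \eqref{eq:cond} is then at most $2\delta^2(K/k+1)$,
and we take $\delta=(\epsilon_0/2)\min(\sqrt{k/K},1)$.

\paragraph{Part (c).}
Let $M=2n-1$ be the largest odd integer such that $M\le\sqrt k$ and
$18^n\le\sqrt K$. For $K\ge324$ it exists, and it is at least an absolute constant
times $\min(\sqrt k,\log K)$. Put
\[
\phi(x)=\sqrt x\,\sin(M\arcsin\sqrt x),\qquad
a=\frac{\epsilon_0}{R\sqrt K},\qquad\Delta(m)=a\,\phi(m/k).
\]
Then $\Delta(m)^2\le a^2m/k$. For any two partitions, the overlaps sum to $N$. So
the sum in \eqref{eq:cond} is at most $R^2a^2K=\epsilon_0^2$, for every design.

It remains to write $\Delta$ as $\rho_{u'}-\rho_u$. The function
$\phi(x)=\sum_j\phi_jx^j$ is a polynomial of degree $n\le k$ with $\phi(0)=0$. Up
to sign, its coefficients are those of the Chebyshev polynomial of degree $M$, so
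the Chebyshev recurrence gives $\sum_j|\phi_j|\le3^M$. Newton's forward difference
formula and the mean value theorem give
\[
\Delta(m)=\sum_{d=1}^n\Delta_d\frac{(m)_d}{(k)_d},\qquad
\Delta_d=a\binom kdk^{-d}\phi^{(d)}(z_d)\quad\text{for some }z_d\in[0,1].
\]
Hence $\sum_d|\Delta_d|\le a\sum_j|\phi_j|\sum_d\binom jd\le a\,18^n\le1/2$.
Moreover $M/\sqrt k\le M\arcsin(k^{-1/2})\le\pi/2$, so
\[
\Delta_1=k\Delta(1)=a\sqrt k\,\sin\{M\arcsin(k^{-1/2})\}\ge2aM/\pi .
\]
Let $u_d'$ and $u_d$ be the positive and negative parts of $\Delta_d$.
Lemma~\ref{lem:lecam} with $\delta=\Delta_1$ proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

Give $\mathbb{R}^N$ the inner product $\langle A,A'\rangle=N^{-1}\sum_iA_iA_i'$,
and let $H$ be the subspace of vectors with mean zero. Assume throughout that $N$
is large enough, given $k$, to ensure $0\le T\le2$. For $\omega=(e,d)$, average $T$
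over the coordinates in which $\beta_{e,d}$ has no factor of $A$, and project each
remaining coordinate onto $H$. This gives a tensor $T_\omega\in H^{\otimes(e+d)}$
with
\[
\|T_\omega\|\le2,\qquad
\beta_\omega(A)=\langle T_\omega,A^{\otimes(e+d)}\rangle\quad(A\in H).
\]
Below, $C_k$ denotes constants that depend only on $k$. The map $\beta$ is
$C_k$-Lipschitz on the ball of radius two in $H$. Write $\cB(y)$ for the set
\eqref{eq:B} computed from mean outcomes $y$.

\begin{lemma}\label{lem:inverse}
For every $\epsilon>0$ there is an integer $\ell_0$, depending only on $\epsilon$,
$k$ and the enumeration of the patterns, such that
$\max_{j\le\ell_0}|t(F_j,y)-t(F_j,y')|\le1/\ell_0$ implies
$d_H\{\cB(y),\cB(y')\}\le\epsilon$.
\end{lemma}

\begin{proof}
We construct a random attribute whose coefficient vector comes near every point of
$\cB(y)$, and whose moments are determined by patterns. For each coordinate $j$ of
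$T_\omega$, let $L_{\omega j}$ map $A\in H$ to the contraction of $T_\omega$ with
$A$ in that coordinate. Put
\[
Q=\sum_{\omega,j}L_{\omega j}^*L_{\omega j}.
\]
This operator on $H$ is positive semidefinite, and $\tr Q\le\kappa:=8k^2$. Let $g$
be a centered Gaussian vector in $H$ with covariance operator $Q^2$, and let
$X=\beta(g)$ and $Z=\|g\|^2$. Since $\tr Q^2\le\kappa^2$,
\begin{equation}\label{eq:tails}
\E\exp\{Z/(4\kappa^2)\}\le\sqrt2,\qquad|X|\le C_k(1+Z)^{k/2}.
\end{equation}

\emph{Step 1: Each mixed moment of $(X,Z)$ is a finite linear combination of
pattern values, with coefficients that do not depend on $N$ or $y$.}
A monomial in $(X,Z)$ contains one copy of $T_\omega$ for each factor
$\beta_\omega(g)$. Call these the original copies. By Wick's formula, its
expectation is a sum over pairings of the occurrences of $g$, where each pair is
replaced by $Q^2$. A factor $Z=\langle g,g\rangle$ links the ends of these
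operators. In each term, therefore, the coordinates of the original copies are
joined in pairs through positive powers of $Q^2$. There may also be factors that
are traces of such powers.

Now expand every $Q$. Each summand $L_{\omega j}^*L_{\omega j}$ consists of two new
copies of $T_\omega$, contracted with each other in all coordinates except $j$. A
power of $Q$ becomes a chain with an even number of new copies, each contracted only
with its neighbors. A trace becomes a cycle of even length. Assign the original
copies to round~1. Assign the new copies alternately to rounds~2 and~3 along each
chain or cycle. Every contraction now joins two copies in different rounds.

Finally, express each $T_\omega$ through $T$. An averaged coordinate becomes a seat
used by one tuple. If $\Pi$ is the projection onto $H$, then
\[
\langle\Pi A,\Pi A'\rangle=\langle A,A'\rangle-\langle A,1\rangle\langle A',1\rangle .
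\]
So each contraction becomes a term in which two tuples share a seat, minus a term in
which they use separate seats. Every resulting term is the value of a pattern.

\emph{Step 2: For all small $\zeta>0$ there is $\pi_0(\zeta,k)>0$ such that, for
every $y$ and every $A$ in the unit ball of $H$,}
\begin{equation}\label{eq:ball}
P\big\{|X-\beta(A)|\le C_k\zeta,\ \sqrt Z\le1+C_k\zeta\big\}\ge\pi_0 .
\end{equation}
Let $\Pi_\zeta$ project onto the eigenvectors of $Q$ with eigenvalue above
$\zeta^2$. Its rank is at most $\kappa/\zeta^2$. For $A'=A-\Pi_\zeta A$ we have
$\|L_{\omega j}A'\|^2\le\langle A',QA'\rangle\le\zeta^2$. Replacing $A$ by
$\Pi_\zeta A$ in one coordinate at a time gives
$|\beta_\omega(A)-\beta_\omega(\Pi_\zeta A)|\le k\zeta$.

Next, $\E\|g-\Pi_\zeta g\|^2\le\kappa\zeta^2$, so
$\|g-\Pi_\zeta g\|\le\sqrt{2\kappa}\,\zeta$ with probability at least $1/2$.
Independently of this event, $\Pi_\zeta g$ is Gaussian in dimension at most
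$\kappa/\zeta^2$, with principal variances in $[\zeta^4,\kappa^2]$. It therefore
falls within $\zeta$ of $\Pi_\zeta A$ with probability bounded below in terms of
$\zeta$ and $k$. On both events, $\|g-\Pi_\zeta A\|\le C_k\zeta$. The Lipschitz
bound gives \eqref{eq:ball}.

\emph{Step 3: Compactness.}
Suppose that the lemma fails. Then there are $y_n$ and $y_n'$ with
$t(F,y_n)-t(F,y_n')\to0$ for every pattern $F$, and points $v_n\in\cB(y_n)$ at
distance more than $\epsilon$ from $\cB(y_n')$. By \eqref{eq:tails}, along a
subsequence $v_n\to v$, and $(X_n,Z_n)$ and $(X_n',Z_n')$ converge in distribution
together with all their moments. Both limits satisfy \eqref{eq:tails}, and by
Step~1 they have the same moments.

The two limits are in fact equal. For a polynomial $\phi$, the signed measure
$\E\{\phi(X)\iv(Z\in\cdot)\}$ has a finite exponential moment, so it is determined
by its moments. The limits thus have the same distribution of $Z$ and the same
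conditional moments of $X$ given $Z$. Since $X$ is bounded given $Z$, these moments
determine its conditional distribution.

By \eqref{eq:ball} and the portmanteau theorem, the common limit gives positive
probability to the open set
$\{|X-v|<3C_k\zeta,\ \sqrt Z<1+2C_k\zeta\}$. So does the distribution of
$(X_n',Z_n')$, for large $n$. Take a value of $g_n'$ in this event and scale it into
the unit ball. We obtain a point of $\cB(y_n')$ within a constant multiple of
$\zeta$ of $v$. For small $\zeta$, this contradicts the choice of $v_n$.
\end{proof}

\paragraph{Proof of part (a).}
The copies use at most $2K^{3/4}\le N$ seats, so the design is feasible. Given the
seating, the outcomes multiplied in one copy are independent. The mean of their
product differs from $t(F_j,y)$ only because seats are filled without replacement
and because $T$ has a normalizing factor. With at most $K^{1/8}$ seats, the
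difference is at most $C_kK^{-3/4}$. Lemma~\ref{lem:var} then gives
$\E\{\hat t_j-t(F_j,y)\}^2\le C_kK^{-1/2}$.

By Markov's inequality and a union bound,
$\max_{j\le\ell}|\hat t_j-t(F_j,y)|\le K^{-1/8}$ with probability at least
$1-C_kK^{-1/8}$. On this event, the choice of $\hat y$ gives
$\max_{j\le\ell}|t(F_j,\hat y)-t(F_j,y)|\le2K^{-1/8}$. Since $\ell\to\infty$,
Lemma~\ref{lem:inverse} completes the proof. \qed

\paragraph{Proof of part (b).}
Let $\xi_1,\dots,\xi_N$ be independent fair signs, and put
\[
f(B)=\binom k2^{-1}\sum_{\{i,j\}\subseteq B}\xi_i\xi_j .
\]
For $\sigma\in\{+1,-1\}$, let all members of $B$ share a binary outcome $Y_B$ with
mean $\{1+\sigma f(B)\}/2$. The probability of observing two given partitions and
given outcomes is
\[
2^{-2K}\;\E_\xi\prod_B\big\{1+\sigma(2Y_B-1)f(B)\big\},
\]
multiplied by assignment probabilities that do not depend on $\sigma$. The product
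is over the $2K$ meetings, and the formula also holds for adaptive designs.

Expand the product. Each term selects some of the groups, and one pair of members
from each selected group. Its expectation vanishes unless every unit is selected an
even number of times. A unit can be selected at most once per round. In a
nonvanishing term, therefore, the same units are selected in both rounds, and so the
two rounds contribute equally many groups. The power of $\sigma$ is then even. Hence
the data have the same distribution for both values of $\sigma$.

The tensor $T$ is within $C_kN^{-1/2}$ in norm of the tensor with entries
$1/2+\sigma\sum_{l<l'}\xi_{i_l}\xi_{i_{l'}}/\{k(k-1)\}$. Uniformly over the unit ball
of $H$, it follows that
\[
\beta_{1,1}(A)=\frac{\sigma\langle A,\xi\rangle^2}{k(k-1)}+O(N^{-1/2}).
\]
The maximum of $\langle A,\xi\rangle^2$ over this ball is $1-\bar\xi^2$, which tends
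to one in probability. So the largest value of $\beta_{1,1}$ in $\cB$ tends in
probability to $1/\{k(k-1)\}$ if $\sigma=+1$, and to zero if $\sigma=-1$. An
estimator with the same distribution in both cases must err by more than
$1/\{3k(k-1)\}$ with probability at least $1/2-o(1)$ in one of them, and hence for
some fixed $\xi$ and $\sigma$. The largest value of a coordinate is $1$-Lipschitz in
the Hausdorff distance, which gives the bound for $\hat\cB$.

Finally, the mean outcome under random grouping tends to $1/2$, because
$\bar\xi\to0$. Sorting units by $\xi$ makes all groups but at most one homogeneous,
so the mean outcome under tracking tends to $(1+\sigma)/2$. \qed

\end{document}
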